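\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\erm{{\rm e}}

\title{One Profile for the Privacy Tradeoffs\\ in Approval-Based Committee Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tradeoffs of Li, Guo, Xia, Cao, and Wang between differential privacy (DP) and the axioms of approval-based committee voting. Their seven theorems on proportionality and Pareto efficiency use six constructions. We derive all seven from one profile with four kinds of ballots. The argument removes their neutrality assumption and strengthens three of the bounds. The same symmetry principle gives their bound for the Condorcet criterion. Their last bound, which combines that criterion with Pareto efficiency, can fail with two voters. We prove it for three or more voters, using at most one more alternative than they do.
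\end{abstract}

\section{Introduction}

A differentially private voting rule cannot exclude bad committees. It can only make them less likely than good ones. Li, Guo, Xia, Cao, and Wang~\cite{LGXCW} therefore measure an axiom by the probability ratio that a rule guarantees between the committees the axiom favors and those it rejects. They consider justified representation (JR), its proportional and extended forms (PJR and EJR), Pareto efficiency (PE), and the Condorcet criterion (CC). Their main result is a system of upper bounds on these ratios, for single axioms (two-way tradeoffs) and for pairs of axioms (three-way tradeoffs). Most of the bounds come with an election of their own, which suggests a question.

\begin{center}
\em Can a single election account for these tradeoffs?
\end{center}

\subsection{Our contributions}

For proportionality and Pareto efficiency, the answer is yes. We take two disjoint committees and a profile in which every ballot but one is symmetric between them. By privacy, their probabilities differ by a factor of at most $\erm^\epsilon$. Each tradeoff then comes from a path between these two committees.

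Table~\ref{tab} lists the results, with L1--L9 standing for Theorems 1--9 of~\cite{LGXCW}. Our profile replaces the eleven profiles used there for L1--L4 and L6--L8. Its cohesive groups are examined only once, and $k$ single exchanges replace a two-dimensional array of $nk+1$ committees.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Axioms & Bound in \cite{LGXCW} & Bound here & \\
\midrule
JR; PJR & L1, L2: $\theta,\rho\leqslant\erm^\epsilon$ & the same & Thm.~\ref{thm:jr}\\
EJR & L3: $\kappa\leqslant\erm^{\lceil n/k\rceil\epsilon}$ & $\kappa\leqslant\erm^\epsilon$ & Thm.~\ref{thm:jr}\\
PE & L4: $\beta^k\leqslant\erm^\epsilon$ & the same & Thm.~\ref{thm:pe}\\
CC ($n$ odd) & L5: $\eta\leqslant\erm^\epsilon$ & the same & Thm.~\ref{thm:cc}\\
JR with PJR or EJR & L6: $\theta\rho,\theta\kappa\leqslant\erm^\epsilon$ & the same & Thm.~\ref{thm:family}\\
PJR with EJR & L7: $\rho\kappa\leqslant\erm^{\lceil n/k\rceil\epsilon}$ & $\rho\kappa\leqslant\erm^\epsilon$ if $3\leqslant k<2n$ & Thm.~\ref{thm:family}\\
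PE with JR, PJR or EJR & L8: $\beta^{nk-1}\alpha\leqslant\erm^{n\epsilon}$ & $\beta^{k-1}\alpha\leqslant\erm^\epsilon$ & Thm.~\ref{thm:pejr}\\
PE with CC & L9: $\beta^{nk-1}\eta\leqslant\erm^{n\epsilon}$ & corrected hypotheses & Thm.~\ref{thm:pecc}\\
\bottomrule
\end{tabular}
\caption{Upper bounds under $\epsilon$-DP, where $\alpha$ is any of $\theta,\rho,\kappa$. L4, L8, and L9 assume neutrality, and our theorems do not.}
\label{tab}
\end{table}

The conditions on the size of the election are implicit in~\cite{LGXCW}. We recover L1--L8 at every size for which the original construction is defined. This is impossible for L9, which has a counterexample in its original range (Appendix~\ref{app:b}). Theorem~\ref{thm:pecc} states what we prove instead.

\subsection{Related work and discussions}

The closest work is~\cite{LGXCW}, and we know of no other proof of its bounds. Our numbering and comments refer to its arXiv version; we have not compared the proceedings text. We borrow several ideas from it: a voter who completes a cohesive group, the comparison of committees from different tiers of the JR hierarchy, and a Pareto chain that must cross the boundary of an axiom. The profile for Theorem~\ref{thm:cc} and the rules in Proposition~\ref{prop:lower} are also theirs. Our Lemma~\ref{lem:sym} refines their Lemma~1 and combines it with the standard device of averaging over symmetries. What is new is a profile in which all the comparisons together cost one ballot change.

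Ratio forms of the axioms, and bounds obtained from Pareto chains and narrow majorities, appeared earlier for single-winner voting in the work of Li, Liu, Xia, Cao, and Wang~\cite{LLXCW23,LLXCW25}. Kehne, Schmidt-Kraepelin, and Sornat~\cite{KSS} study proportional committee rules under the weaker notion of $(\epsilon,\delta)$-DP. For background on the axioms, see~\cite{LS}.

\section{Preliminaries}

There are $m\geqslant3$ alternatives, forming a set $A$, and $n\geqslant2$ voters (Appendix~\ref{app:a} covers $n=1$). A profile $P$ gives each voter $j$ a nonempty ballot $P_j\subseteq A$. A rule maps a profile and a size $k$ to a random committee $W\subseteq A$ with $|W|=k$. We write $p_P(W)$ for the probability of $W$, and $[k]=\{1,\ldots,k\}$.

\paragraph{Differential privacy (DP).} A rule is \emph{$\epsilon$-DP}~\cite{Dwork} if $p_P(W)\leqslant\erm^\epsilon p_{P'}(W)$ for every $W$ whenever $P$ and $P'$ differ in one ballot.

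\paragraph{Axioms.} A group $V$ of voters is \emph{$\ell$-cohesive} if $|V|\geqslant\ell n/k$ and its members approve at least $\ell$ alternatives in common. In particular, $\ell\leqslant k$. Voter $j$ has \emph{utility} $|P_j\cap W|$ for $W$.
\begin{itemize}
\item $W$ satisfies \textbf{EJR} if, for every $\ell\geqslant 1$, each $\ell$-cohesive group has a member with utility at least $\ell$. It satisfies \textbf{JR} if this holds for $\ell=1$~\cite{Aziz}.
\item $W$ satisfies \textbf{PJR} if, for every $\ell\geqslant 1$, the ballots of each $\ell$-cohesive group together contain at least $\ell$ members of $W$~\cite{SF}.
\item $W$ \textbf{Pareto dominates} $W'$ if no voter has lower utility for $W$ than for $W'$ and some voter has higher utility.
\item $W$ is the \textbf{Condorcet committee} if, for each $W'\neq W$, more than $n/2$ voters have strictly higher utility for $W$ than for $W'$.
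\end{itemize}
EJR implies PJR, and PJR implies JR. These three axioms form the \emph{JR-family}.

\begin{definition}[\bf Levels of the axioms \cite{LGXCW}]\label{def}
A rule has JR level $\theta>0$ if $p_P(W)\geqslant\theta\,p_P(W')$ in every instance $(P,k)$ in which $W$ satisfies JR and $W'$ does not. PJR level $\rho$ and EJR level $\kappa$ are defined in the same way. PE level $\beta$ requires the ratio $\beta$ whenever $W$ Pareto dominates $W'$. CC level $\eta$ requires the ratio $\eta$ whenever $W$ is the Condorcet committee and $W'\neq W$.
\end{definition}

Each upper bound below is asserted for every $\epsilon$-DP rule that has the levels occurring in it. Nothing is assumed about the other axioms. The letter $\alpha$ denotes any one of $\theta,\rho,\kappa$.

As in~\cite{LGXCW}, a level applies to all committee sizes, so it may be bounded using any convenient size. Appendix~\ref{app:a} shows that L1--L8 also follow when the rule is defined for only one size.

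\section{Two-way Tradeoffs Between DP and Axioms}

We first prove the two lemmas on which both kinds of tradeoff rest.

\paragraph{The symmetry.} A permutation $\sigma$ of $A$ acts on committees and profiles by renaming the alternatives.

\begin{lemma}\label{lem:sym}
Every $\epsilon$-DP rule can be replaced by an $\epsilon$-DP rule with the same levels such that
\[
0<p_P(W)\leqslant\erm^{d\epsilon}\,p_P(\sigma W)
\]
whenever $\sigma P$ arises from $P$ by changing at most $d$ ballots and reordering the voters.
\end{lemma}

\begin{proof}
Rename the alternatives and reorder the voters uniformly at random, run the rule, and undo the renaming. Privacy and the levels are systems of linear inequalities that are invariant under these operations, so the averaged rule satisfies them too. It is neutral and anonymous, whence $p_P(W)=p_{\sigma P}(\sigma W)\leqslant\erm^{d\epsilon}p_P(\sigma W)$. With $d=n$ this holds for every $\sigma$. Since some committee has positive probability, all of them do.
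\end{proof}

In proving upper bounds, we always make this replacement.

\paragraph{The profile.} Let $m\geqslant2k+1$, and choose distinct alternatives $c,a_1,\ldots,a_k,b_1,\ldots,b_k$. For $S\subseteq[k]$, put
\[
W_S=\{a_i:i\in S\}\cup\{b_i:i\in[k]\setminus S\}.
\]
Let $Q$ be the following profile. The blocs $X$ and $Y$ are each one voter short of the size needed to claim one seat and two seats, respectively.
\begin{center}
\begin{tabular}{@{}lllc@{}}
\toprule
Voters & Number & Ballot & Utility for $W_S$\\
\midrule
voter $1$ & $1$ & $\{c,a_1,\ldots,a_k\}$ & $|S|$\\
bloc $X$ & $\lceil n/k\rceil-1$ & $\{c\}$ & $0$\\
bloc $Y$ & $\lceil 2n/k\rceil-1$ & $\{c,a_1,b_1\}$ & $1$\\
all others & & $A$ & $k$\\
\bottomrule
\end{tabular}
\end{center}
There are enough voters if $k\geqslant3$, since $|X|+|Y|<3n/k\leqslant n$, and also if $n=k=2$. In the remaining cases, namely $k<\min\{3,n\}$, we take $Y=\varnothing$.

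Exchanging every $a_i$ with $b_i$ changes only the ballot of voter $1$. Writing $q(S)=p_Q(W_S)$, we obtain from Lemma~\ref{lem:sym} that
\begin{equation}\label{eq:key}
q([k])\,/\,q(\varnothing)\leqslant\erm^\epsilon .
\end{equation}

\begin{lemma}\label{lem:Q}
The following statements hold in $Q$.
\begin{enumerate}[\rm(a)]
\item $W_S$ Pareto dominates $W_T$ whenever $|S|>|T|$.
\item $W_{[k]}$ satisfies EJR, and $W_\varnothing$ fails JR.
\item If $k\geqslant\min\{3,n\}$, then $W_{\{1\}}$ satisfies JR but not PJR.
\item If $\min\{3,n\}\leqslant k<2n$, then $W_{\{2\}}$ satisfies PJR but not EJR.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is read off the last column of the table. A group containing a voter with utility $k$ witnesses no violation, so we need only consider $\ell$-cohesive groups $V\subseteq\{1\}\cup X\cup Y$.

If $\ell=1$, then $V$ is too large to lie in $X$, so it has a member with positive utility whenever $S\neq\varnothing$. For $S=\varnothing$, the $1$-cohesive group $\{1\}\cup X$ has no such member. Thus $W_S$ satisfies JR exactly when $S\neq\varnothing$.

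If $\ell\geqslant2$, then $V$ avoids $X$ and is too large to lie in $Y$, so $V=\{1\}\cup Y$. Voter $1$ has utility $k$ for $W_{[k]}$, which gives (b). In (c), this group is indeed $2$-cohesive, and the only member of $W_{\{1\}}$ on its ballots is $a_1$. In (d), $Y$ is nonempty, so the group's common alternatives are exactly $c$ and $a_1$, and $\ell=2$. Its ballots contain the two members $a_2,b_1$ of $W_{\{2\}}$, but each of its voters has utility $1$.
\end{proof}

\subsection{DP-Proportionality tradeoff}

\begin{theorem}[\bf JR-family, upper bound]\label{thm:jr}
Each of $\theta,\rho,\kappa$ is at most $\erm^\epsilon$.
\end{theorem}

\begin{proof}
Take any $k$ with $m\geqslant2k+1$, for example $k=1$. Lemma~\ref{lem:Q}(b) gives $q([k])\geqslant\alpha\,q(\varnothing)$. Apply~\eqref{eq:key}.
\end{proof}

This proves L1 and L2, and it removes the factor $\lceil n/k\rceil$ from L3.

\subsection{DP-Efficiency tradeoff}

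\begin{theorem}[\bf PE, upper bound]\label{thm:pe}
If $m\geqslant2k+1$, then $\beta^k\leqslant\erm^\epsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Q}(a), the probability drops by a factor of at least $\beta$ at each of the $k$ steps of
\begin{equation}\label{eq:chain}
W_{[k]},\ W_{[k-1]},\ \ldots,\ W_{[1]},\ W_\varnothing .
\end{equation}
Apply~\eqref{eq:key}.
\end{proof}

This proves L4, whose original construction needs $m\geqslant n+2k-1$. The Condorcet criterion concerns majorities, so for it we apply Lemma~\ref{lem:sym} to the profile of~\cite{LGXCW}.

\begin{theorem}[\bf CC, upper bound]\label{thm:cc}
We have $\eta\leqslant\erm^\epsilon$ if $n$ is odd, and $\eta\leqslant\erm^{2\epsilon}$ if $n$ is even.
\end{theorem}

\begin{proof}
Take any $k<m$, a committee $W$, and a transposition $\sigma$ with $\sigma W\neq W$. Let $\lfloor n/2\rfloor+1$ voters cast the ballot $W$ and the rest cast $\sigma W$. Then $W$ is the Condorcet committee. Lemma~\ref{lem:sym} applies with $d=1$ for odd $n$ and with $d=2$ for even $n$.
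\end{proof}

The odd case is L5. Its original proof also takes $n$ odd, and Appendix~\ref{app:b} shows that this condition cannot be dropped. A rule that satisfies an axiom exactly has every level of it, so Theorems~\ref{thm:jr}--\ref{thm:cc} also show that each exact axiom is incompatible with DP.

\paragraph{The lower bounds.} For completeness, we include the achievable levels from~\cite{LGXCW}. We claim no novelty for this part.

\begin{proposition}\label{prop:lower}
For each $k$, each one of the levels $\alpha=\erm^{\epsilon/2}$, $\beta=\erm^{\epsilon/(2k)}$, and $\eta=\erm^\epsilon$ is attained on committees of size $k$ by some $\epsilon$-DP rule.
\end{proposition}

\begin{proof}
Draw $W$ with probability proportional to $\erm^{\epsilon u_P(W)/2}$, as in the exponential mechanism~\cite{MT}. If one ballot changes $u_P(W)$ by at most $1$, then it changes each weight, and the sum of the weights, by a factor of at most $\erm^{\epsilon/2}$. The rule is then $\epsilon$-DP. For $\alpha$, let $u_P$ be the indicator of the axiom. For $\beta$, let $u_P(W)=\frac1k\sum_j|P_j\cap W|$, which a Pareto improvement raises by at least $1/k$.

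For $\eta$, give weight $\erm^\epsilon$ to the Condorcet committee, if there is one, and weight $1$ to all others. Every probability then lies in $[1/Z,\erm^\epsilon/Z]$, where $Z=\erm^\epsilon+\binom mk-1$, so this rule is $\epsilon$-DP.
\end{proof}

\section{Three-way Tradeoffs Among DP and Axioms}

We keep the profile $Q$ and inequality~\eqref{eq:key}, and now use different axioms at different steps between $W_{[k]}$ and $W_\varnothing$. We begin with the JR-family.

\begin{theorem}[\bf Within the JR-family]\label{thm:family}
Let $m\geqslant2k+1$ and $k\geqslant\min\{3,n\}$. Then $\theta\rho\leqslant\erm^\epsilon$ and $\theta\kappa\leqslant\erm^\epsilon$. If also $k<2n$, then $\rho\kappa\leqslant\erm^\epsilon$ and $\theta\rho\kappa\leqslant\erm^\epsilon$.
\end{theorem}

\begin{proof}
Write $S\xrightarrow{\lambda}T$ for $q(S)\geqslant\lambda\,q(T)$. Lemma~\ref{lem:Q} gives the first path below, and the other two when $k<2n$:
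\[
[k]\xrightarrow{\rho\text{ or }\kappa}\{1\}\xrightarrow{\theta}\varnothing,
\qquad
[k]\xrightarrow{\kappa}\{2\}\xrightarrow{\rho}\varnothing,
\qquad
[k]\xrightarrow{\kappa}\{2\}\xrightarrow{\rho}\{1\}\xrightarrow{\theta}\varnothing .
\]
By~\eqref{eq:key}, the product along each path is at most $\erm^\epsilon$.
\end{proof}

The original construction for L6 needs $k\geqslant4$ and $m\geqslant k+3\geqslant7$, so L6 follows by applying the theorem at size $3$.\footnote{This also closes a gap. The proof of L6 in~\cite{LGXCW} needs its committees $W_1$ and $W_1'$ each to fail JR in one of two profiles. Both contain its alternatives $a_1$ and $a_4$, and every voter in both profiles approves one of these.} The construction for L7 needs $n\geqslant k$ and $m\geqslant3k-1$. If $n=k$, then Theorem~\ref{thm:family} applies. If $n>k$, then Theorem~\ref{thm:jr} already gives $\rho\kappa\leqslant\erm^{2\epsilon}\leqslant\erm^{\lceil n/k\rceil\epsilon}$.

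Next we combine proportionality with Pareto efficiency.

\begin{theorem}[\bf PE against JR-family]\label{thm:pejr}
If $m\geqslant2k+1$, then $\beta^{k-1}\alpha\leqslant\erm^\epsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Q}(b), some step of~\eqref{eq:chain} passes from a committee that satisfies the chosen axiom to one that fails it. Use $\alpha$ at that step and $\beta$ at the other $k-1$ steps, and apply~\eqref{eq:key}.
\end{proof}

L8 follows, since $\beta^{nk-1}\alpha=(\beta^k)^{n-1}\cdot\beta^{k-1}\alpha\leqslant\erm^{n\epsilon}$. This completes the proof of L1--L8. The last bound holds in the following corrected form.

\begin{theorem}[\bf PE against CC]\label{thm:pecc}
Let $n\geqslant3$. Then $\beta^{nk-1}\eta\leqslant\erm^{n\epsilon}$ in each of the following cases:
\begin{enumerate}[\rm(1)]
\item $m\geqslant6k+1$, or $n>2k$ and $m\geqslant2k+3$;
\item $m\geqslant n+2k$, or $m=n+2k-1$ and $n\notin\{3,4,6\}$.
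\end{enumerate}
\end{theorem}

\begin{proof}
In case (1), the size $K=\lfloor(m-1)/2\rfloor$ satisfies $nk-1\leqslant(n-2)K$. Theorem~\ref{thm:pe} at size $K$ gives $\beta^{nk-1}\leqslant\erm^{(n-2)\epsilon}$, and Theorem~\ref{thm:cc} gives $\eta\leqslant\erm^{2\epsilon}$. Case (2) matters only when both voters and alternatives are few, and is proved in Appendix~\ref{app:b}.
\end{proof}

\section{Conclusion and Future Work}

The bounds of~\cite{LGXCW} on proportionality and Pareto efficiency all follow from inequality~\eqref{eq:key} in one profile. The tradeoff between PE and CC is less settled. Within the original range of L9, our results do not fully decide the case $n\in\{3,4,6\}$ with $m=n+2k-1$. They also do not say for which $k$ and $m$ the bound holds when $n=2$.

\begin{thebibliography}{9}

\bibitem{Aziz}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
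\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{Dwork}
C.~Dwork. Differential privacy. In \emph{ICALP}, 2006.

\bibitem{KSS}
G.~Kehne, U.~Schmidt-Kraepelin, and K.~Sornat.
Robust committee voting, or the other side of representation. arXiv:2506.18643, 2025.

\bibitem{LS}
M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{LGXCW}
Z.~Li, Z.~Guo, L.~Xia, Y.~Cao, and H.~Wang.
Differentially private approval-based committee voting.
arXiv:2401.10122, 2024. Proceedings version in \emph{UAI}, PMLR 337:3556--3580, 2026.

\bibitem{LLXCW23}
Z.~Li, A.~Liu, L.~Xia, Y.~Cao, and H.~Wang.
Differentially private Condorcet voting. In \emph{AAAI}, 2023.

\bibitem{LLXCW25}
Z.~Li, A.~Liu, L.~Xia, Y.~Cao, and H.~Wang.
Trading off voting axioms for privacy. In \emph{UAI}, 2025. arXiv:2307.07219.

\bibitem{MT}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

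\bibitem{SF}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A.~Fisteus, P.~Basanta~Val, and P.~Skowron.
Proportional justified representation. In \emph{AAAI}, 2017.

\end{thebibliography}

\appendix

\section{A Fixed Committee Size, and a Single Voter}\label{app:a}

Suppose that, unlike in Definition~\ref{def}, the rule is given for only one size $k$. Each proof of Theorems~\ref{thm:jr}--\ref{thm:pejr} uses a single size and still applies at that size. However, the original constructions for L1--L3 and L6 also allow some $m\leqslant2k$, and Theorem~\ref{thm:pecc} uses other sizes. We treat these cases here.

\paragraph{L1--L3 for $2\leqslant k<m$.} A variant of the original profile for L1 serves all three axioms. Let $s=\lceil n/k\rceil$, so that $2s-1\leqslant n$. Let $s$ voters cast $\{a\}$, let $s-1$ cast $\{b\}$, and let the rest cast $A$. A committee containing $a$ but not $b$ satisfies EJR, because each cohesive group contains a voter with ballot $\{a\}$ or $A$. Exchanging $a$ and $b$ yields a committee that fails JR. Lemma~\ref{lem:sym} with $d=1$ gives $\alpha\leqslant\erm^\epsilon$.

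\paragraph{L6 for $k\geqslant3$ and $m\geqslant k+3$.} In $Q$, keep only the pairs $(a_1,b_1)$ and $(a_2,b_2)$, so that voter $1$ casts $\{c,a_1,a_2\}$. Complete each $W_S$, for $S\subseteq\{1,2\}$, with the same $k-2$ further alternatives. If $k\geqslant2n$, then both blocs are empty, and we also delete $c$ from the ballot of voter $1$. In either case $\{1\}\cup Y$ has exactly two common alternatives. Inequality~\eqref{eq:key} and the proof of Lemma~\ref{lem:Q} therefore hold with $\{1,2\}$ in place of $[k]$, as utility $2$ for voter $1$ now suffices for EJR. The proof of Theorem~\ref{thm:family} is unchanged.

\paragraph{L9 for $n\geqslant3$ and $m$ large in terms of $n,k,\epsilon$.} Fix a committee $W$, and let $\mathcal D$ be the family of committees disjoint from it. Voter $1$ casts $W$ in $P$ and $A\setminus W$ in $P'$, and all other voters cast $A$. The averaged rule is uniform when everyone casts $A$, so privacy gives $p_P(\mathcal D)\geqslant1-\erm^\epsilon k^2/m$. Each member of $\mathcal D$ is reached from $W$ by $k$ single exchanges. These form a Pareto chain that descends in $P$ and ascends in $P'$. Hence
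\[
\beta^{2k}p_P(\mathcal D)\leqslant\beta^k|\mathcal D|\,p_P(W)\leqslant\erm^\epsilon\beta^k|\mathcal D|\,p_{P'}(W)\leqslant\erm^\epsilon p_{P'}(\mathcal D)\leqslant\erm^\epsilon .
\]
Thus $\beta\leqslant\erm^{\epsilon/(2k)+o(1)}$ as $m\to\infty$, which matches Proposition~\ref{prop:lower}. In particular, $\beta^{nk-1}\leqslant\erm^{n\epsilon/2}$ for large $m$. Theorem~\ref{thm:cc} gives $\eta\leqslant\erm^{n\epsilon/2}$ for $n\geqslant3$, and L9 follows.

\paragraph{A single voter.} For $n=1$, omit $X$, $Y$, and $c$ from $Q$, so that $m\geqslant2k$ suffices. Inequality~\eqref{eq:key} and Lemma~\ref{lem:Q}(a),(b) still hold, and $W_{[k]}$ is the Condorcet committee. Theorems~\ref{thm:jr}--\ref{thm:cc} and~\ref{thm:pejr} follow as before. Using $\eta$ at the first step of~\eqref{eq:chain} gives L9.

\section{Details on PE Against CC}\label{app:b}

\subsection{Why L9 needs a correction}

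The inequality in the printed statement of L9 is reversed, and Table~\ref{tab} gives the direction that its proof aims at. That proof treats a committee $W_{1,1}$ as the Condorcet committee. For $n\geqslant2$ it is not one, because only one voter strictly prefers it to $W_{1,2}$. The bound itself can fail at $m=n+2k-1$.

\begin{proposition}
Let $n=2$ and $m=3$. For some $\epsilon>0$, a neutral $\epsilon$-DP rule has levels with $\beta\eta>\erm^{2\epsilon}$ and $\eta>\erm^\epsilon$. Thus L9 fails at $k=1$, and L5 does not extend to all even $n$.
\end{proposition}

\begin{proof}
Draw $W$ with probability proportional to $\exp(\gamma\sum_j|P_j\cap W|)$, where $\gamma>0$. This rule has PE level $\beta=\erm^\gamma$. It has CC level $\eta=\erm^{2\gamma}$, since both voters strictly prefer a Condorcet committee to every other committee. There are finitely many instances, and as $\gamma\to0$,
\[
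\ln p_P(W)=-\ln\binom3k+\gamma\sum_j\Bigl(|P_j\cap W|-\frac{k|P_j|}3\Bigr)+O(\gamma^2).
\]
For every $k\leqslant 3$, each summand lies in $[-2/3,2/3]$. So the rule is $\epsilon$-DP with $\epsilon=4\gamma/3+O(\gamma^2)$. For small $\gamma$ we have $3\gamma>2\epsilon$ and $2\gamma>\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pecc}(2)}

We use committees of size $k+1$. It suffices to find a Pareto chain of $nk+1$ committees that descends from a Condorcet committee. We then use $\eta$ at the first step, $\beta$ at the other steps, and Lemma~\ref{lem:sym} with $d=n$.

Put $h=\lfloor(n-1)/2\rfloor$. Cut the voters $1,\ldots,n-1$ into two consecutive blocks of size $h$, followed by a block of size one if $n$ is even. For $1\leqslant j<n$, let the alternative $x_j$ be approved by the voters from the start of $j$'s block up to $j$. Let $W$ consist of $k+1$ further alternatives approved by everyone. Nobody approves the remaining $z=m-n-k\geqslant k-1$ alternatives. Each alternative outside $W$ has fewer than $n/2$ supporters, so $W$ is the Condorcet committee.

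For $0\leqslant j<n$, the supporters of $\lceil j/h\rceil$ suitable alternatives among $x_1,\ldots,x_{n-1}$ partition the voters $1,\ldots,j$. Form a committee $U_{i,j}$ from these alternatives and $i\geqslant0$ members of $W$, and fill its remaining seats with unapproved alternatives. This is possible whenever
\[
2\leqslant i+\lceil j/h\rceil\leqslant k+1 .
\]
The voters $1,\ldots,j$ have utility $i+1$ for $U_{i,j}$, and the others have utility $i$. So these committees form a Pareto chain, ordered by $ni+j$, from $U_{k+1,0}=W$ down to $U_{0,h+1}$. There are $k$ choices of $i$ for each $j\leqslant2h$, and $k-1$ choices for $j=2h+1$. The chain therefore has $nk$ members if $n$ is odd, and $nk-1$ members if $n$ is even.

If $z\geqslant k$, we may also allow $i+\lceil j/h\rceil=1$, which adds $h+1\geqslant2$ members. If $z=k-1$, we continue below $U_{0,h+1}$ by replacing $x_h$ successively with $x_{h-1},\ldots,x_1$. This adds $h-1$ members, which is enough for odd $n\geqslant5$ and for even $n\geqslant8$. In each case the chain has at least $nk+1$ members, and we keep the top $nk+1$. \qed

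\end{document}
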